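# EXTENSION OF UNIFORMLY CONTINUOUS AND LIPSCHITZ MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a monotone operator given on a subset of a Banach space has a uniformly continuous or Lipschitz monotone extension to the whole space. For operators with bounded graph on arbitrary subsets of a uniformly convex and uniformly smooth space, we find a necessary and sufficient condition for a uniformly continuous monotone extension. On a convex subset of $\mathbb R^n$, a Lipschitz operator has a Lipschitz monotone extension if and only if it satisfies one midpoint inequality. On an arbitrary bounded subset of $\mathbb R^n$, we prove a finiteness principle with a logarithmic loss: if every restriction to at most $4n+2$ points has a $K$-Lipschitz monotone extension, then the operator has a monotone extension with modulus of continuity $O(t\log^3(1/t))$ as $t\to0$.

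**Keywords.** Monotone operator; Extension theorem; Finiteness principle; Variational inequality; Uniformly smooth Banach space.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 54C20.

## 1. Introduction

Let $S$ be a nonempty subset of a real Banach space $E$ with dual $E^*$, and let $A:S\to E^*$ be monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in S$. We consider the following extension problem:

$$\text{Find a uniformly continuous (or Lipschitz) monotone }\tilde A:E\to E^*\text{ with }\tilde A=A\text{ on }S.\tag{1.1}$$

The problem arises for variational inequalities, where $S=C$ is closed and convex and one seeks $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Malitsky and Semenov [1] combined Popov's method [2] with the subgradient extragradient method [3], and Hieu [4] treated equilibrium problems in the same way. Ogbuisi [5] carried the scheme over to 2-uniformly convex and uniformly smooth Banach spaces. For variational inequalities it reads

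$$\begin{cases}x_{k+1}=\Pi_{T_k}J^{-1}(Jx_k-\lambda Ay_k),\\ y_{k+1}=\Pi_CJ^{-1}(Jx_{k+1}-\lambda Ay_k),\end{cases}\tag{1.2}$$

where $J$ is the duality mapping, $\Pi$ is the generalized projection and $T_k\supset C$ is a half-space. In [5], Lipschitz continuity is assumed on $E$, but the monotonicity assumption is made only on $C$. Other methods, such as that of [6], evaluate $A$ outside $C$ and assume both properties on the whole space. To know when the first setting reduces to the second, one has to solve (1.1).

Each requirement in (1.1) is classical on its own. Lipschitz maps between Hilbert spaces extend by Kirszbraun's theorem [7]. Monotone extensions, in general discontinuous or set-valued, were obtained by Minty [8], Debrunner and Flor [9], and Bauschke and Wang [10]. For gradients of convex functions whose values are also prescribed, two-point criteria for regular extension are known [11, 12, 13].

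For general monotone operators, Ryu, Taylor, Bergeling and Giselsson [14] showed that the two-point monotonicity and Lipschitz inequalities do not guarantee an extension satisfying both. This is an obstacle in the worst-case analysis of algorithms, and stronger necessary conditions have since been developed [15]. We know of no earlier criterion that is both necessary and sufficient in (1.1).

In this paper we give such criteria. They say that two averages of points of the graph with small covariance must have close values whenever they have close arguments. We prove the following.

(a) If $E$ is uniformly convex and uniformly smooth and the graph of $A$ is bounded, then this condition is equivalent to the existence of a uniformly continuous monotone extension. No other assumption is made on $S$ (Theorem 4.5).

(b) If $S\subset\mathbb R^n$ is bounded, a quantitative form of the condition is necessary for a Lipschitz monotone extension and sufficient up to a factor $\log^3$ in the modulus of continuity. It can be tested on $4n+2$ points at a time (Theorem 4.6).

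(c) If $S\subset\mathbb R^n$ is convex, there is no logarithmic loss. A Lipschitz operator has a Lipschitz monotone extension if and only if, for some $K>0$,

$$\Big\|A\Big(\frac{x+y}2\Big)-\frac{Ax+Ay}2\Big\|^2\le K\langle Ax-Ay,x-y\rangle,\quad\forall x,y\in S\tag{1.3}$$

(Theorem 4.7).

We do not know whether the logarithm in (b) can be removed. The constants in (b) and (c) depend on $n$, and in (c) such dependence is unavoidable.

The necessity parts follow from known properties of enlargements of monotone operators [16, 17]; our contribution is sufficiency. Construction 3.1 is a variant of the kernel average of [10]. The reduction of an extension problem to an inequality for reversible Markov chains follows an idea of Ball [18]. The inequality needed here is Lemma 4.2. Statement (b) is modelled on the finiteness principles of Whitney extension theory [19].

## 2. Preliminaries

Unless stated otherwise, $E$ is uniformly convex and uniformly smooth. The normalised duality mapping $J$ is then a continuous bijection, and $J^{-1}$ is uniformly monotone on bounded sets. The space $\mathbb R^n$ carries the Euclidean norm. The letter $c$ denotes positive absolute constants.

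For $p=(x,u)\in E\times E^*$, put $[p]=\langle u,x\rangle$. This is a quadratic form, so it satisfies the parallelogram law. Put $m(p,p')=[p-p']$. A set $\Gamma\subset E\times E^*$ is monotone if $m\ge0$ on $\Gamma\times\Gamma$.

Let $P(\Gamma)$ be the set of finitely supported probability measures on $\Gamma$. We identify points with Dirac measures. The barycentre and the covariance of $\mu\in P(\Gamma)$ are

$$p_\mu=(x_\mu,u_\mu)=\int p\,d\mu,\qquad \varepsilon_\mu=\int[p-p_\mu]\,d\mu=\int[p]\,d\mu-[p_\mu].$$

Expanding the quadratic form gives

$$m(\mu,\nu):=\iint m\,d\mu\,d\nu=[p_\mu-p_\nu]+\varepsilon_\mu+\varepsilon_\nu.\tag{2.1}$$

In particular, $\varepsilon_\mu=\frac12m(\mu,\mu)\ge0$ when $\Gamma$ is monotone.

In $\mathbb R^n$ we also use Minty's coordinates $w=(x+u)/2$ and $z=(x-u)/2$. Then $[p]=\|w\|^2-\|z\|^2$, so monotone sets are exactly the graphs of partially defined nonexpansive maps $w\mapsto z$.

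**Lemma 2.1.** [7, 8] *Every nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. The nonexpansive map corresponding to a continuous monotone operator on $\mathbb R^n$ is defined on all of $\mathbb R^n$.*

**Lemma 2.2.** [20] *Let $g_1,\dots,g_N$ be bounded, concave, upper semicontinuous functions on a compact convex set. If every combination of them with positive coefficients is nonnegative at some point, then they are all nonnegative at a common point.*

**Lemma 2.3.** *Let $M$ be an operator defined on the closed ball with centre $y$ and radius $s>0$. Suppose that $m((y,v),(y',My'))\ge-\varepsilon$ for all $y'$ in this ball. Then, for every $v_0\in E^*$,*
$$\|v-v_0\|\le\sup_{\|y'-y\|\le s}\|My'-v_0\|+\varepsilon/s.$$

*Proof.* For a unit vector $e$, the choice $y'=y+se$ gives $\langle v-v_0,e\rangle\le\langle My'-v_0,e\rangle+\varepsilon/s$. □

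If $M$ is monotone on $E$ and $\mu$ is carried by its graph, then (2.1) shows that the lemma applies to $p_\mu$ with $\varepsilon=\varepsilon_\mu$. If $\omega$ is a modulus of continuity of $M$ at $x_\mu$, we obtain

$$\|u_\mu-Mx_\mu\|\le\omega(s)+\varepsilon_\mu/s.\tag{2.2}$$

When $M$ is $L$-Lipschitz, optimizing over $s$ gives (compare [17])

$$\|u_\mu-Mx_\mu\|^2\le4L\varepsilon_\mu.\tag{2.3}$$

**Lemma 2.4.** *Let $M:E\to E^*$ be monotone and bounded by $G$, and let $\lambda>0$. There is a uniformly continuous monotone $B:E\to E^*$, bounded by $G$, with the following property. For each $x$ there is $y$ such that $\|x-y\|\le\lambda G$ and $m((y,Bx),\cdot)\ge0$ on the graph of $M$.*

*Proof.* Let $\bar M$ be a maximal monotone extension of $M$. Its values are bounded by $G$, by Lemma 2.3. By the surjectivity theorem for the sum of a maximal monotone operator and the duality mapping [21], each $x$ can be written as $y+\lambda J^{-1}v$ with $v\in\bar My$. Put $Bx=v$; this is the Yosida approximation. For two points,
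$$0\le\lambda\langle v-v',J^{-1}v-J^{-1}v'\rangle\le\langle v-v',x-x'\rangle\le2G\|x-x'\|.$$
This gives monotonicity and uniform continuity. □

We often construct operators from finite subsets of the data and then *pass to the limit*. This means taking a pointwise weak cluster point along the net of finite subsets, which exists by Tychonoff's theorem when the operators are pointwise bounded. Monotonicity, prescribed values and bounds of the form $\|Mx-v\|\le r$ are preserved.

## 3. Proposed Method

Let $\Gamma$ be the graph of $A:S\to E^*$. Our results use the following conditions, in which $K>0$.

**Condition B:**

(B1) $A$ is monotone.

(B2) For every $\eta>0$ there is $\theta>0$ such that, for all $\mu,\nu\in P(\Gamma)$,
$$\|x_\mu-x_\nu\|+\varepsilon_\mu+\varepsilon_\nu\le\theta\ \Longrightarrow\ \|u_\mu-u_\nu\|\le\eta.$$

(B3) For all $\mu,\nu\in P(\Gamma)$,
$$\|u_\mu-u_\nu\|^2\le K^2\|x_\mu-x_\nu\|^2+K(\varepsilon_\mu+\varepsilon_\nu).$$

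(B4) $S$ is convex, $A$ is $K$-Lipschitz, and (1.3) holds.

We combine three constructions. The first gives an extension that is well behaved near barycentres of small covariance. The second produces strict monotonicity relative to $\Gamma$ away from such barycentres, which leaves room for regularization. The third is a regularization in $\mathbb R^n$.

**Construction 3.1.** Let $\Gamma_0$ be a finite single-valued monotone graph. Let $j:E\to E^*$ be continuous and monotone with $j(0)=0$. Given $x\in E$ and $\mu\in P(\Gamma_0)$, put
$$a=x-x_\mu,\qquad\alpha=(a,j(a)),\qquad\hat p=p_\mu+2\alpha.$$
Choose $\mu$ so that
$$m(\hat p,\mu)\le m(\hat p,\nu),\quad\forall\nu\in P(\Gamma_0).\tag{3.1}$$
This is a variational inequality for a continuous map on a simplex, so it has a solution [22]. If $(x,u)\in\Gamma_0$, choose the Dirac measure at $(x,u)$, which solves (3.1). Define
$$M_0x=u_\mu+j(a).$$

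**Construction 3.2.** Take finitely many points $p_i=(x_i,u_i)\in\Gamma$, a finite set $V$, and positive weights $Q_{vv'}=Q_{v'v}$ and $q_{vi}$, where $v,v'\in V$. Put $q_v=\sum_iq_{vi}$ and
$$(\mathcal Lf)_v=q_vf_v+\sum_{v'}Q_{vv'}(f_v-f_{v'}).$$
The matrix $\mathcal L$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Hence $\mathcal L^{-1}$ has nonnegative entries. Since $\mathcal L\mathbf 1=(q_v)$, the formula $\mu_v(p_i)=(\mathcal L^{-1}q_{\cdot i})_v$ defines measures $\mu_v\in P(\Gamma)$.

The energy of a family $(p_v)_{v\in V}$ in $E\times E^*$ is
$$\mathcal E(p)=\frac12\sum_{v,v'}Q_{vv'}m(p_v,p_{v'})+\sum_{v,i}q_{vi}m(p_v,p_i).$$
We write $\mathcal E_0$ for the energy of the family $(p_{\mu_v})$.

**Construction 3.3.** Let $M:\mathbb R^n\to\mathbb R^n$ be monotone with at most linear growth. It is measurable, being continuous almost everywhere. Let $\gamma$ be a centred Gaussian vector with covariance $I/n$. For $t\ge0$, define
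$$F(x,t)=\mathbb E\,M(x+t\gamma),\qquad\Phi(x,t)=\mathbb E\langle M(x+t\gamma),\gamma\rangle.$$

## 4. Main results

We first establish the properties of the constructions. Write $s_\nu(x)=\|x-x_\nu\|+\varepsilon_\nu$.

**Lemma 4.1.** *The following hold for Construction 3.1.*

i. *$M_0$ is a monotone extension of $\Gamma_0$.*

ii. *Let $j(a)=Ja/\max\{1,\|a\|\}$, and let $\|u\|\le G$ on $\Gamma_0$. There is $c_G$, depending only on $G$, such that whenever $\nu\in P(\Gamma_0)$ and $s_\nu(x)\le s\le1$,*
$$m(\mu,\nu)\le c_Gs,\qquad\|a\|+\varepsilon_\mu+\|x_\mu-x_\nu\|\le c_G\sqrt s.$$

iii. *If $E=\mathbb R^n$ and (B1), (B3) hold, then $A$ has a monotone extension $M:\mathbb R^n\to\mathbb R^n$ such that*
$$\|Mx-u_\nu\|\le4K\|x-x_\nu\|+3\sqrt{K\varepsilon_\nu},\quad\forall x\in\mathbb R^n,\ \nu\in P(\Gamma).$$

*Proof.* Put $p=(x,M_0x)=p_\mu+\alpha$ and $\zeta=p-p_\nu$. By (2.1), inequality (3.1) reads
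$$4[\alpha]+\varepsilon_\mu\le[\zeta+\alpha]+\varepsilon_\nu.\tag{4.1}$$

i. The extension property is built into the construction. Let primes denote the objects belonging to a second point $x'$. Add (4.1) at $x$ with $\nu=\mu'$ to (4.1) at $x'$ with $\nu=\mu$. The parallelogram law gives
$$4[\alpha]+4[\alpha']\le2[p-p']+2[\alpha+\alpha'].$$
Hence $[p-p']\ge[\alpha-\alpha']\ge0$.

ii. This $j$ is the gradient of a convex function of the norm, so it is admissible. Adding $[\zeta-\alpha]+\varepsilon_\nu$ to both sides of (4.1) gives
$$m(\mu,\nu)+2[\alpha]\le2[\zeta]+2\varepsilon_\nu\le2(2G+1)s.$$
Since $[\alpha]=\min\{\|a\|^2,\|a\|\}$, this bounds $m(\mu,\nu)$ and $\|a\|$. Moreover $\|x_\mu-x_\nu\|\le\|a\|+s$, and (4.1) gives $\varepsilon_\mu\le(2G+2)(s+\|a\|)$.

iii. Dividing $A$ by $K$, we may assume $K=1$. Take $j=I$ and $\Gamma_0\subset\Gamma$, and write $\zeta=(\xi,\upsilon)$. Condition (B3) says that $\|\upsilon-a\|^2\le\|\xi-a\|^2+\varepsilon_\mu+\varepsilon_\nu$. Bounding $\varepsilon_\mu$ by (4.1), we obtain
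$$\begin{aligned}\|\upsilon\|^2&\le\|\xi\|^2+\langle\upsilon,\xi\rangle+\langle a,3\upsilon-\xi\rangle-3\|a\|^2+2\varepsilon_\nu\\&\le\|\xi\|^2+\langle\upsilon,\xi\rangle+\tfrac1{12}\|3\upsilon-\xi\|^2+2\varepsilon_\nu.\end{aligned}$$
This rearranges to $\|\upsilon-\xi\|^2\le\frac{16}3\|\xi\|^2+8\varepsilon_\nu$, so $\|\upsilon\|\le4\|\xi\|+3\sqrt{\varepsilon_\nu}$. Now pass to the limit. □

**Lemma 4.2.** *In Construction 3.2, suppose that $0\le m\le b$ on $\Gamma\times\Gamma$. Then, for every $\Lambda>0$,*
$$\Lambda\,\mathcal E_0\ge\sum_vq_v\big(\varepsilon_{\mu_v}-be^{-\Lambda}\big).\tag{4.2}$$
*Moreover, if $p_v=p_{\mu_v}+(y_v,e_v)$, then*
$$\mathcal E(p)=\mathcal E_0+\sum_v\langle e_v,(\mathcal Ly)_v\rangle.\tag{4.3}$$

*Proof.* By the definition of $\mu_v$,
$$\sum_{v'}Q_{vv'}(p_{\mu_v}-p_{\mu_{v'}})+\sum_iq_{vi}(p_{\mu_v}-p_i)=0,\quad\forall v\in V.$$
So the cross terms in the expansion of $\mathcal E(p)$ vanish, and (4.3) follows.

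Put $m_{ik}=m(p_i,p_k)$ and $W_{ik}=\sum_vq_{vi}\mu_v(p_k)$. The matrix $W$ is symmetric. Summation by parts gives
$$\mathcal E_0=\sum_i\Big\langle u_i,\sum_vq_{vi}(x_i-x_{\mu_v})\Big\rangle=\sum_{i,k}W_{ik}\langle u_i,x_i-x_k\rangle=\frac12\sum_{i,k}W_{ik}m_{ik}.$$

Let $D=\operatorname{diag}(q_v)$ and $P_t=\exp(-tD^{-1}\mathcal L)$. The matrices $P_t$ have nonnegative entries and satisfy $P_t\mathbf 1=e^{-t}\mathbf 1$. They are self-adjoint for the inner product $(f,g)_q=\sum_vq_vf_vg_v$.

Let $\pi_i=(q_{vi}/q_v)_v$. Then $\sum_i\pi_i=\mathbf 1$ and $(\mu_v(p_i))_v=\int_0^\infty P_t\pi_i\,dt$. The function
$$h(t)=\sum_{i,k}m_{ik}(\pi_i,P_t\pi_k)_q$$
satisfies $0\le h(t)\le be^{-t}\sum_vq_v$, and
$$2\mathcal E_0=\int_0^\infty h(t)\,dt,\qquad2\sum_vq_v\varepsilon_{\mu_v}=\int_0^\infty\!\!\int_0^\infty h(s+t)\,ds\,dt=\int_0^\infty t\,h(t)\,dt.$$
Using $t\le\Lambda+(t-\Lambda)_+$ in the last integral, we obtain (4.2). □

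For a monotone $\Gamma$, define
$$\rho(x)=\inf_{\nu\in P(\Gamma)}s_\nu(x),\qquad d(w)=\inf_{\nu\in P(\Gamma)}\big(\|w-w_\nu\|^2+\varepsilon_\nu\big)^{1/2}.$$
The second function is used only in $\mathbb R^n$, where $(w_\nu,z_\nu)$ are the Minty coordinates of $p_\nu$. Both functions are 1-Lipschitz and vanish on the data.

**Lemma 4.3.** *Let $\Gamma$ be bounded and monotone, with $\|u\|\le G_0$ on $\Gamma$ and $m\le b$ on $\Gamma\times\Gamma$. Let $\Lambda\ge1$ and $\tau=be^{-\Lambda}$.*

i. *There is a monotone $N:E\to E^*$, bounded by $G_0+1$, such that $m((x,Nx),p)\ge(\rho(x)-\tau)/\Lambda$ for all $x\in E$ and $p\in\Gamma$.*

ii. *If $E=\mathbb R^n$, there is a nonexpansive $T:\mathbb R^n\to\mathbb R^n$ such that $m((w+Tw,w-Tw),p)\ge(d(w)^2-\tau)/\Lambda$ for all $w\in\mathbb R^n$ and $p\in\Gamma$.*

*Proof.* i. By weak compactness, it suffices to define $N$ at finitely many points $x_v$ and to consider finitely many $p_i\in\Gamma$. The required inequalities, including monotonicity, are affine in the values $Nx_v$. By Lemma 2.2, it is enough to find, for arbitrary positive weights, values bounded by $G_0+1$ such that the points $p_v=(x_v,Nx_v)$ satisfy
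$$\mathcal E(p)\ge\sum_vq_v(\rho(x_v)-\tau)/\Lambda.$$

Put $y_v=x_v-x_{\mu_v}$. Take $Nx_v=u_{\mu_v}+e_v$, where $\|e_v\|\le1$ and $\langle e_v,(\mathcal Ly)_v\rangle=\|(\mathcal Ly)_v\|$. The matrix $\mathcal L^{-1}$ is symmetric, has nonnegative entries and maps $(q_v)$ to $\mathbf 1$. Hence $\sum_vq_v\|y_v\|\le\sum_v\|(\mathcal Ly)_v\|$. Lemma 4.2 now gives
$$\mathcal E(p)\ge\sum_vq_v\Big(\|y_v\|+\frac{\varepsilon_{\mu_v}-\tau}\Lambda\Big)\ge\sum_vq_v\frac{\rho(x_v)-\tau}\Lambda.$$

ii. Argue in the same way with finitely many points $w_v$. The inequalities are concave in the values $Tw_v$, which we seek in the closed convex hull of the $z$-coordinates of $\Gamma$. Given the weights, take $Tw_v=z_{\mu_v}$. Then $p_v=p_{\mu_v}+(y_v,y_v)$ with $y_v=w_v-w_{\mu_v}$. By (4.3), $\mathcal E(p)\ge\mathcal E_0+\sum_vq_v\|y_v\|^2$, and (4.2) finishes the proof. □

**Lemma 4.4.** *In Construction 3.3, the map $(F,\Phi)$ is monotone on $\mathbb R^n\times[0,\infty)$, and $\Phi\ge0$. Suppose that, at a point $(x,t)$ with $t>0$, there are $v$ and $\beta$ with*
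$$\|M(x+t\gamma)-v\|\le\beta t(1+\|\gamma\|)\quad\text{for all }\gamma.$$
*Then, at that point, $\|F-v\|\le2\beta t$, $\Phi\le2\beta t$, and the derivatives of $F$ and $\Phi$ have norm at most $c\beta\sqrt n$.*

*Proof.* Monotonicity follows by taking the expectation of the monotonicity inequality at $x+t\gamma$ and $x'+t'\gamma$. Since $\Phi(x,0)=0$, it implies $\Phi\ge0$. The bounds on $F-v$ and $\Phi$ follow from $\mathbb E\gamma=0$ and $\mathbb E\|\gamma\|^2=1$.

Differentiate the Gaussian density in a unit direction $(h,\sigma)$. The derivatives of $F$ and $\Phi$ are
$$\frac1t\mathbb E\big[(M-v)Z\big]\quad\text{and}\quad\frac1t\mathbb E\langle M-v,\;Z\gamma-h-\sigma\gamma\rangle,$$
where $M$ is evaluated at $x+t\gamma$ and $Z=n\langle\gamma,h\rangle+\sigma n(\|\gamma\|^2-1)$. We have $\mathbb EZ^2\le2n$ and $\mathbb E\|\gamma\|^4\le3$. The Cauchy–Schwarz inequality completes the proof. □

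We now come to the extension theorems.

**Theorem 4.5.** *Let $E$ be uniformly convex and uniformly smooth, let $S\subset E$, and let $A:S\to E^*$ have bounded graph. The following are equivalent.*

i. *$A$ has a bounded, uniformly continuous, monotone extension to $E$.*

ii. *$A$ has a monotone extension to $E$ that is uniformly continuous on bounded sets.*

iii. *Conditions (B1) and (B2) hold.*

*Proof.* Clearly i implies ii. Under ii, inequality (2.2) gives, for $0<s\le1$ and a modulus $\omega$ on a large ball,
$$\|u_\mu-u_\nu\|\le\omega(\|x_\mu-x_\nu\|)+2\omega(s)+(\varepsilon_\mu+\varepsilon_\nu)/s.$$
So iii holds.

Assume iii, and let $\|x\|,\|u\|\le G_0$ on $\Gamma$. For a bounded $M:E\to E^*$, put
$$\operatorname{osc}M=\lim_{h\downarrow0}\sup_{\|x-y\|\le h}\|Mx-My\|,$$
$$\chi_M(s)=\sup\{\|Mx-u_\nu\|:\ x\in E,\ \nu\in P(\Gamma),\ s_\nu(x)\le s\}.$$
Call $M$ *tame* if it is a bounded monotone extension of $A$ and $\chi_M(s)\to0$ as $s\downarrow0$.

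A tame operator exists. Indeed, apply Lemma 4.1 to finite sets $\Gamma_0\subset\Gamma$, with $j$ as in part ii. By (B2), the bound $\|M_0x-u_\nu\|\le\|a\|+\|u_\mu-u_\nu\|$ tends to $0$ with $s_\nu(x)$, uniformly in $\Gamma_0$. We then pass to the limit.

We claim that, for every tame $M$ and every $\eta\in(0,1)$, there is a tame $M^+$ with
$$\operatorname{osc}M^+\le6\eta,\qquad\sup_x\|M^+x-Mx\|\le\operatorname{osc}M+4\eta.\tag{4.4}$$
Applying the claim successively with $\eta=2^{-k}$ gives a uniformly Cauchy sequence of bounded monotone extensions. Its limit has oscillation zero, which proves i. We prove the claim in three steps.

*Step 1. Enlarging the data.* Let $G\ge G_0+1$ be a bound for $M$, and put $t=\eta/(2G)$. Choose $s_0\in(0,1)$ and then $\theta\in(0,\frac12)$ so that
$$\chi_M(2s_0)\le\eta,\qquad c_G\sqrt{2\theta}+2\theta\le\eta s_0.\tag{4.5}$$
Take $N$ from Lemma 4.3 i, with $\Lambda$ so large that $\tau\le\theta/2$. Put $M'=(1-t)M+tN$ and $\kappa=t/\Lambda\le1$. Then $M'$ is monotone, bounded by $G$, and within $\eta$ of $M$. Moreover,
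$$m((y,v),p)\ge\kappa(\rho(y)-\theta/2),\quad\forall p\in\Gamma,\tag{4.6}$$
whenever $v=M'y$.

Inequality (4.6) also holds if we only know that $m((y,v),\cdot)\ge0$ on the graph of $M'$. Indeed, for $p=(x_0,u_0)$ and $y_\sigma=y+\sigma(x_0-y)$ with $0<\sigma<1$, we then have $\langle v-M'y_\sigma,y-x_0\rangle\ge0$. Hence
$$(1-\sigma)m((y,v),p)\ge m((y_\sigma,M'y_\sigma),p),$$
and we let $\sigma\downarrow0$.

Let $U=\{x:\rho(x)\ge\theta\}$. Apply Lemma 2.4 to $M'$ to obtain $B$. Replacing $(y,Bx)$ by $(x,Bx)$ changes its pairing $m$ with any point of $\Gamma$ or of the graph of $M'$ by at most $2\lambda G^2$. So, for small $\lambda$,
$$m((x,Bx),p)\ge\kappa\rho(x)/4,\quad\forall x\in U,\ p\in\Gamma,\tag{4.7}$$
and $m((x,Bx),\cdot)\ge-\theta$ on the graph of $M'$. By Lemma 2.3, we may also take $\lambda$ so small that
$$\|Bx-Mx\|\le\sup_{\|y'-x\|\le2\lambda G}\|M'y'-Mx\|\le\operatorname{osc}M+2\eta.\tag{4.8}$$

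Since $U\cap S=\emptyset$, it follows from (4.7) that $\Gamma'=\Gamma\cup\{(x,Bx):x\in U\}$ is a single-valued monotone graph. By (4.6) and the choice of $\lambda$,
$$m(p,(y,M'y))\ge-\theta,\quad\forall p\in\Gamma',\ y\in E.\tag{4.9}$$

*Step 2. Extending the enlarged data.* Apply Construction 3.1 to finite sets $\Gamma_0\subset\Gamma'$, with $j$ as in Lemma 4.1 ii. Passing to the limit, we obtain a bounded monotone $M^+$ that equals $A$ on $S$ and $B$ on $U$.

To estimate it, let $\nu\in P(\Gamma\cap\Gamma_0)$ and $s_\nu(x)\le s\le2\theta$, and let $\mu$ be the measure chosen at $x$. By (4.7) and Lemma 4.1 ii,
$$\frac\kappa4\int_{\Gamma'\setminus\Gamma}\rho\,d\mu\le m(\mu,\nu)\le c_Gs.$$
For $y\in U$ we have $\rho(y)\ge\max\{\theta,\|y\|-G_0\}$. Therefore $\int_{\Gamma'\setminus\Gamma}(1+\|y\|)\,d\mu(y,u)=O(s)$, uniformly in $\Gamma_0$, $x$ and $\nu$.

For small $s$, let $\mu_0$ be $\mu$ conditioned on $\Gamma$. Then $p_{\mu_0}-p_\mu=O(s)$ and $\varepsilon_{\mu_0}\le\varepsilon_\mu/\mu(\Gamma)^2=O(\sqrt s)$. Condition (B2), applied to $\mu_0$ and $\nu$, shows that $\|M_0x-u_\nu\|\to0$ uniformly as $s\downarrow0$. Hence $M^+$ is tame.

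*Step 3. Proof of (4.4).* Keep the notation of Step 2. By (2.1) and (4.9), Lemma 2.3 applies to $M'$ and $p_\mu$ with $\varepsilon=\varepsilon_\mu+\theta$. By (4.5), every $y'$ within $s_0$ of $x_\mu$ satisfies $s_\nu(y')\le2s_0$, and so $\|M'y'-u_\nu\|\le2\eta$. Thus
$$\|M_0x-u_\nu\|\le\|a\|+2\eta+(\varepsilon_\mu+\theta)/s_0\le3\eta.$$
In the limit, $\chi_{M^+}(2\theta)\le3\eta$.

If $x\notin U$, choose $\nu$ with $s_\nu(x)<\theta$. Then $\|M^+x-Mx\|\le4\eta$, and $\|M^+x-M^+x'\|\le6\eta$ whenever $\|x-x'\|\le\theta$. On $U$, the operator $M^+=B$ is uniformly continuous and satisfies (4.8). This proves (4.4). □

**Theorem 4.6.** *Let $S\subset\mathbb R^n$ have diameter at most $R$, where $0<R<\infty$, and let $A:S\to\mathbb R^n$.*

i. *If every restriction of $A$ to at most $4n+2$ points has an $L$-Lipschitz monotone extension to $\mathbb R^n$, then (B1) and (B3) hold with $K=9L$.*

ii. *If (B1) and (B3) hold, then $A$ has a monotone extension $\tilde A:\mathbb R^n\to\mathbb R^n$ with*
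$$\|\tilde Ax-\tilde Ay\|\le c\,nK\|x-y\|\log^3\Big(e+\frac R{\|x-y\|}\Big),\quad\forall x\ne y.$$

*Proof.* i. Condition (B1) is clear. Given $\mu$, minimize $\int[p]$ over the probability measures on $\operatorname{supp}\mu$ with barycentre $p_\mu$. This linear program has a solution with at most $2n+1$ atoms, and its covariance is at most $\varepsilon_\mu$. So we may assume that $\mu$ and $\nu$ are carried by $4n+2$ points in total. Then (2.3) gives
$$\|u_\mu-u_\nu\|\le L\|x_\mu-x_\nu\|+2\sqrt{L\varepsilon_\mu}+2\sqrt{L\varepsilon_\nu},$$
and (B3) follows from the Cauchy–Schwarz inequality.

ii. Dividing $x$ by $R$ and $u$ by $KR$, we may assume $K=R=1$. Then $A$ is 1-Lipschitz, $m\le1$ on $\Gamma\times\Gamma$, and the $z$-coordinates of $\Gamma$ have diameter at most 1.

Call a nonexpansive $T:\mathbb R^n\to\mathbb R^n$ *admissible* if its graph contains $\Gamma$ in Minty's coordinates. Admissible maps form a convex set, and $I+T$ is monotone for every nonexpansive $T$. We build an admissible map for each scale and then average them.

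*Step 1. One scale.* Let $k\ge1$, $r=2^{-k}$ and $\Omega_k=\{w:r\le d(w)\le8r\}$. Take $M$ from Lemma 4.1 iii, and form $F$ and $\Phi$. By Lemma 2.1, the operator $F(\cdot,r)$ corresponds to a nonexpansive map $T'$ on $\mathbb R^n$.

Fix $w\in\Omega_k$, and let $p=(x,F(x,r))$ have coordinates $(w,T'w)$. Choose $\nu$ with $\|w-w_\nu\|^2+\varepsilon_\nu\le81r^2$. Lemma 4.1 iii gives
$$\|M(y+r\gamma)-u_\nu\|\le4\|y-x_\nu\|+4r\|\gamma\|+27r,\quad\forall y\in\mathbb R^n.\tag{4.10}$$
Put $Y=\|x-x_\nu\|/r$. Compare $(x,r)$ with the points $(x_0,0)$, $x_0\in S$, using the monotonicity of $(F,\Phi)$. This gives
$$m(p,p_0)\ge-r\Phi(x,r)\ge-(4Y+31)r^2,\quad\forall p_0\in\Gamma.$$
Integrating against $\nu$ and using (2.1), we get $\|T'w-z_\nu\|^2\le(4Y+112)r^2$. Hence $Y\le9+\sqrt{4Y+112}$, and so $Y\le24$. In particular,
$$m(p,p_0)\ge-127r^2,\quad\forall p_0\in\Gamma.\tag{4.11}$$

If $\|w'-w\|\le2r$, then $x'=w'+T'w'$ satisfies $\|x'-x\|\le4r$. By (4.10) and Lemma 4.4, $F(\cdot,r)$ is $c\sqrt n$-Lipschitz on $[x,x']$. It is also monotone, so
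$$\langle x'-x,w'-w\rangle\ge\tfrac12\|x'-x\|^2\ge\|w'-w\|^2/(cn).\tag{4.12}$$

Now take $T''$ from Lemma 4.3 ii with $b=1$ and $\Lambda=2k+1$. Then $\tau\le r^2/2$, so the lower bound in that lemma is at least $r^2/(2\Lambda)$ on $\Omega_k$. Put $t=1/(600\Lambda)$, and define $T_k=(1-t)T''+tT'$ on $\Omega_k$.

The pairing $m$ is concave in $z$, and $(1-t)/(2\Lambda)\ge127t$. So (4.11) shows that the graph of $T_k$ together with $\Gamma$ is monotone. By Lemma 2.1, $T_k$ extends to an admissible map. By (4.12),
$$\langle(I+T_k)w'-(I+T_k)w,w'-w\rangle\ge\frac{\|w'-w\|^2}{cnk}\tag{4.13}$$
for $w,w'\in\Omega_k$ with $\|w'-w\|\le2r$.

On $\Omega_0=\{w:d(w)\ge1\}$, let $T_0$ be constant, equal to the $z$-coordinate of some point of $\Gamma$. Every point of $\Omega_0$ is at distance at least 1 from the $w$-coordinates of $\Gamma$. Hence $T_0$ also extends to an admissible map.

*Step 2. All scales.* Define
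$$T=\frac12T_0+\frac3{\pi^2}\sum_{k\ge1}\frac{T_k}{k^2},\qquad X=I+T.$$
The series converges because the maps $T_k$ are nonexpansive and agree at a point. The weights sum to 1, so $T$ is admissible. Put $\ell(h)=\log(e+1/h)$. We claim that
$$\|Xw'-Xw\|\ge\frac h{cn\,\ell(h)^3},\quad\text{where }h=\|w'-w\|>0.\tag{4.14}$$
Let $(x,u)$ and $(x',u')$ be the points with coordinates $(w,Tw)$ and $(w',Tw')$. Thus $x=Xw$ and $x'=Xw'$.

Suppose first that $d(w),d(w')<h/20$, and let $\mu,\nu$ witness these inequalities. Since $T$ is admissible, (2.1) gives $\|Tw-z_\mu\|^2\le\|w-w_\mu\|^2+\varepsilon_\mu$. So $\|x-x_\mu\|$ and $\|u-u_\mu\|$ are at most $h/10$, and the same holds for $(x',u')$ and $\nu$. Condition (B3) now gives $\|u-u'\|\le\|x-x'\|+h/2$. Since $2h\le\|x-x'\|+\|u-u'\|$, we get $\|x-x'\|\ge3h/4$.

Otherwise, we may assume $d(w)\ge h/20$. Put $w''=w+(w'-w)/40$, so that $\|w''-w\|\le d(w)/2$.

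If $d(w)\ge2$, then $w,w''\in\Omega_0$. If $d(w)<2$, choose $k\ge1$ with $2r\le d(w)<4r$, where $r=2^{-k}$. Then $w,w''\in\Omega_k$, $\|w''-w\|\le2r$ and $k\le c\,\ell(h)$.

In both cases, let $e=(w'-w)/h$. The monotonicity of $X$, together with (4.13) or the constancy of $T_0$, gives
$$\langle Xw'-Xw,e\rangle\ge\langle Xw''-Xw,e\rangle\ge\frac h{cn\,\ell(h)^3}.$$
This proves (4.14).

By (4.14), the continuous map $X$ is injective and proper. By invariance of domain, it is a bijection of $\mathbb R^n$. Hence $\tilde A=(I-T)\circ X^{-1}$ is a monotone extension of $A$. Finally, $\|x-x'\|\le2h$ implies $\ell(h)\le2\ell(\|x-x'\|)$. Since $\|u-u'\|\le2h$, the stated estimate follows from (4.14). □

**Theorem 4.7.** *Let $C\subset\mathbb R^n$ be nonempty and convex, and let $A:C\to\mathbb R^n$. If $A$ has a $K$-Lipschitz monotone extension to $\mathbb R^n$, then (B4) holds. Conversely, if (B4) holds, then $A$ has a monotone extension to $\mathbb R^n$ with Lipschitz constant at most $c\,n^{5/2}K$.*

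*Proof.* The first statement is (2.3) for the uniform measure on two points.

For the converse, we may assume that $K=1$ and, by continuity, that $C$ is closed. Inequality (1.3) implies that $A$ is monotone. We first derive (B3) and then give a formula for the extension.

*Step 1. Two points.* Fix $x,y\in C$. Put $m=\langle Ax-Ay,x-y\rangle$ and
$$g(t)=A((1-t)x+ty)-(1-t)Ax-tAy.$$
By monotonicity along $[x,y]$, the right side of (1.3) is at most $2^{-l}m$ for a subsegment of relative length $2^{-l}$. So the Faber–Schauder coefficients of $g$ at level $l$ have norm at most $2^{-l/2}\sqrt m$. At $t$, at most one hat function of that level is nonzero, and it is at most $\min\{1,2^{l+1}t\}$. Therefore
$$\|g(t)\|\le\sqrt m\sum_{l\ge0}2^{-l/2}\min\{1,2^{l+1}t\}\le10\sqrt{tm}.$$
By symmetry,
$$\|g(t)\|^2\le200\,t(1-t)\,m.\tag{4.15}$$

*Step 2. Several points.* Let $\mu\in P(\Gamma)$ give mass $\lambda_i$ to $p_i=(x_i,u_i)$, $1\le i\le k$. For $0\le l\le k$, put
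$$\sigma_l=1+\sum_{i\le l}\lambda_i,\qquad\nu_l=\frac1{\sigma_l}\Big(\mu+\sum_{i\le l}\lambda_i\delta_{p_i}\Big),\qquad y_l=x_{\nu_l},\qquad\bar p_l=(y_l,Ay_l).$$
By (2.1), $m(\bar p_l,\nu_l)=\varepsilon_{\nu_l}$. Since $m\ge0$ on $\Gamma\times\Gamma$ and $\mu\le\sigma_l\nu_l\le2\mu$, we have, for $l<k$,
$$\sigma_l\lambda_{l+1}\,m(\bar p_l,p_{l+1})\le\sigma_l^2\varepsilon_{\nu_l}\le4\varepsilon_\mu.$$
Now (4.15), with $t=\lambda_{l+1}/\sigma_{l+1}$, gives
$$\|\sigma_{l+1}Ay_{l+1}-\sigma_lAy_l-\lambda_{l+1}u_{l+1}\|^2\le800\,\varepsilon_\mu.$$
As $y_0=y_k=x_\mu$, the vectors on the left sum to $Ax_\mu-u_\mu$. Hence $\|Ax_\mu-u_\mu\|^2\le800k^2\varepsilon_\mu$.

Every $\mu$ is a convex combination of measures with the same $x_\mu$ and at most $n+1$ atoms. Both $u_\mu$ and $\varepsilon_\mu$ are affine on measures with fixed $x_\mu$. So the last estimate holds for every $\mu$ with $k$ replaced by $n+1$. Since $A$ is 1-Lipschitz, (B3) follows with the constant $K_1=2400(n+1)^2$.

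*Step 3. The extension.* Lemma 4.1 iii gives a monotone extension $M$ with $\|My-Ax\|\le4K_1\|y-x\|$ for $x\in C$ and $y\in\mathbb R^n$. Form $F$ and $\Phi$, and let $\delta$ be the distance to $C$. Define $\tilde A=A$ on $C$, and
$$\tilde Ax=F(x,\delta(x))+\Phi(x,\delta(x))\nabla\delta(x),\quad x\notin C.$$

Write $F,\Phi$ for the values at $(x,\delta(x))$ and $F',\Phi'$ for the values at $(x',\delta(x'))$. The function $\delta$ is convex, $\Phi\ge0$, and $\Phi=0$ when $x\in C$. So Lemma 4.4 gives
$$\langle\tilde Ax-\tilde Ax',x-x'\rangle\ge\langle F-F',x-x'\rangle+(\Phi-\Phi')(\delta(x)-\delta(x'))\ge0.$$

For $x\notin C$, Lemma 4.4 applies at $(x,\delta(x))$ with $v=A(P_Cx)$ and $\beta=4K_1$, where $P_C$ is the metric projection. The local Lipschitz constant of $\nabla\delta=(I-P_C)/\delta$ at $x$ is at most $2/\delta(x)$. Hence $\tilde A$ is locally $cK_1\sqrt n$-Lipschitz outside $C$. This gives the required bound for any two points whose segment misses $C$.

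The same lemma gives $\|\tilde Ax-A(P_Cx)\|\le16K_1\delta(x)$. Thus $\|\tilde Ax-Ay\|\le17K_1\|x-y\|$ for all $x\in\mathbb R^n$ and $y\in C$. This covers the segments that meet $C$. □

**Example 4.8.** The following examples show limits of the three theorems.

i. *The implication iii ⇒ i of Theorem 4.5 fails in $\ell_1$.* Split the coordinates into blocks of sizes $N=1,2,\dots$. In each block, choose a maximal family of sign vectors that differ pairwise in at least $N/4$ places. Put $A(\epsilon/N)=\epsilon$ for these vectors.

Distinct points of the graph have $m\ge1$, and their arguments are at least $\frac12$ apart. A measure of small covariance is therefore almost a Dirac measure, and (B1), (B2) hold.

Let $\tilde A$ be a monotone extension bounded by $G$, with modulus of continuity $\omega$. Put $s=4(1+G)$. Every sign vector $\epsilon$ of the $N$th block has a chosen vector $\epsilon'$ with $\langle\epsilon',\epsilon/N\rangle\ge\frac12$. Monotonicity at $s\epsilon/N$ and $\epsilon'/N$ gives $\langle\tilde A(s\epsilon/N),\epsilon/N\rangle\ge\frac14$. On the other hand, flipping one sign at a time shows that the average of this quantity over $\epsilon$ is at most $\omega(2s/N)/2$. So $\tilde A$ is not uniformly continuous.

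ii. *For $n\ge2$, the number $4n+2$ in Theorem 4.6 cannot be replaced by $n$.* Take a simplex with $n$ vertices in the hyperplane $x_n=0$. Let $A=0$ at the vertices and $A=e_n$ at the barycentre.

Any $n$ of these points are affinely independent. On them $A=b\,e_n$ for an affine function $b$ of $x_1,\dots,x_{n-1}$. The operator $b\,e_n-x_n\nabla b$ has a skew linear part, so it is a Lipschitz monotone extension of that restriction. By (2.2), $A$ itself has no continuous monotone extension.

iii. *The factor in Theorem 4.7 must grow at least like $\log n$.* Let $n=N+1$. Consider the probability vectors $\lambda\in\mathbb R^N$ with all $\lambda_i\ge N^{-2}$, and let $H(\lambda)=-\sum\lambda_i\log\lambda_i$. Define
$$A(R\lambda,0)=\big(R^{-1}\log\lambda,\ H(\lambda)\big).$$
For two such vectors, $m=\langle\log\lambda-\log\lambda',\lambda-\lambda'\rangle\ge\|\lambda-\lambda'\|^2$.

The midpoint defect of $H$ lies in $[0,\log2]$, and by concavity it is at most $m/4$. The defect of the first component has norm at most $N^2\|\lambda-\lambda'\|/R$. So (B4) holds with $K=1$ when $R$ is large.

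Let $\mu$ be uniform on the points corresponding to $(1-1/N)e_i+N^{-2}\mathbf 1$, $1\le i\le N$. Then $\varepsilon_\mu\le2\log N$ and $\|Ax_\mu-u_\mu\|\ge\log N-2$. For $N\ge8$, inequality (2.3) shows that every monotone extension has Lipschitz constant at least $(\log N-2)^2/(8\log N)$.

## 5. Applications

We return to variational inequalities on a bounded closed convex set $C$. Whether monotonicity on $C$ can always be replaced by monotonicity on $E$ depends on the shape of $C$.

**Remark 5.1.** Suppose that $C$ has nonempty interior and that its boundary contains a segment. After a translation, write the segment as $[-e,e]$. There is a nonzero $f\in E^*$ with $f\le0$ on $C$ and $f(e)=0$. Choose $h\in E^*$ with $h(e)=1$, and put
$$Ax=h(x)^2f-2f(x)h(x)\,h.$$
This operator is Lipschitz on $C$. It is monotone there, because
$$\langle Ax-Ay,x-y\rangle=-(f(x)+f(y))\,(h(x)-h(y))^2.$$
However, $A(\pm e)=f$ and $A0=0$. By (2.2), $A$ has no continuous monotone extension to $E$.

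In $\mathbb R^n$, the operator $A\circ P_C$ satisfies all the hypotheses made for (1.2) in [5, Section 5]. So even the monotone problems covered there need not be restrictions of continuous, globally monotone ones.

Call $C$ *uniformly convex* if, for each $\eta>0$, there is $\delta(\eta)>0$ such that $C$ contains the closed ball of radius $\delta(\eta)$ about $(x+y)/2$ whenever $x,y\in C$ and $\|x-y\|\ge\eta$.

**Corollary 5.2.** *Let $E$ be uniformly convex and uniformly smooth, and let $C\subset E$ be a bounded, closed, uniformly convex set. Every uniformly continuous monotone $A:C\to E^*$ has a uniformly continuous monotone extension to $E$.*

*Consequently, a convex body in $\mathbb R^n$ is strictly convex if and only if every continuous monotone operator on it has a continuous monotone extension to $\mathbb R^n$.*

*Proof.* The operator $A$ is bounded, since it is uniformly continuous on a bounded convex set. Let $\omega$ be its modulus of continuity, and fix $\eta>0$ and $\mu\in P(\Gamma)$.

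Suppose that the pairs with $\|x-y\|\ge\eta$ have $\mu\otimes\mu$-measure at least $\eta$. Since $x_\mu$ is the average of the midpoints, $C$ contains the ball of radius $s=\min\{\eta,\eta\delta(\eta)\}$ about $x_\mu$. Lemma 2.3 gives $\|u_\mu-Ax_\mu\|\le\omega(\eta)+\varepsilon_\mu/s$.

Otherwise, a mass of at least $1-\eta$ lies within $\eta$ of one point of $C$. In that case
$$\|u_\mu-Ax_\mu\|\le\omega(\eta)+2\eta\sup_C\|A\|+\omega(\eta+\eta\operatorname{diam}C).$$

Thus $\|u_\mu-Ax_\mu\|\to0$ uniformly as $\varepsilon_\mu\to0$. This gives (B2), and Theorem 4.5 applies. For the last statement, a strictly convex body in $\mathbb R^n$ is uniformly convex by compactness, and the converse is Remark 5.1. □

**Corollary 5.3.** *Let $\kappa>0$, and let $C\subset\mathbb R^n$ be a convex set that contains the closed ball of radius $\kappa\|x-y\|^2$ about $(x+y)/2$ for all $x,y\in C$. A Euclidean ball is an example. Let $A:C\to\mathbb R^n$ be monotone and $L$-Lipschitz, with an $L'$-Lipschitz derivative. Then $A$ has a monotone extension to $\mathbb R^n$ with Lipschitz constant at most $c\,n^{5/2}\max\{L,L'/\kappa\}$.*

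*Proof.* Put $K=\max\{L,L'/\kappa\}$. Fix $x,y\in C$, let $m=\langle Ax-Ay,x-y\rangle$, and let $g$ be the norm on the left of (1.3). We may assume $g>0$.

Since $g\le L'\|x-y\|^2$, the ball of radius $s=g/(2K)$ about the midpoint lies in $C$. Lemma 2.3 gives
$$g\le Ls+\frac m{4s}\le\frac g2+\frac{Km}{2g}.$$
Hence $g^2\le Km$, and Theorem 4.7 applies. □
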